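\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\fr}{\operatorname{frac}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\begin{document}

\begin{center}
{\LARGE Sharp growth thresholds for the exponents in a shrinking projection method for split equilibrium and fixed point problems}

\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\head{Abstract:} The shrinking projection method of Ghaffar, Ullah, Khan and Mumtaz applies the $n$th power of a total asymptotically strict pseudo contraction at step $n$ and relaxes its cuts by summable tolerances. We replace $n$ by increasing exponents $m_n$ such that those used with each mapping have no eventual common divisor, and we determine which growth rates guarantee convergence to the nearest solution. In finite dimensions the threshold is $m_n=O(n^{5/4}(\log n)^{1/4})$. It rises to $O(n^{3/2}(\log n)^{1/2})$ when the equilibrium step is absent. In infinite dimensions it is $O(n)$ in both cases. None of these bounds can be multiplied by a factor tending to infinity. The finite-dimensional counterexamples are planar and use nonzero summable tolerances. The infinite-dimensional one uses a single nonexpansive mapping and exact cuts, and rests on the mechanism behind Menshov's divergent orthogonal series.

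\section{Introduction and Preliminaries}

All Hilbert spaces below are real, and $\to$ denotes norm convergence. Let $C$ be a nonempty closed convex subset of a Hilbert space $H_1$. A mapping $S:C\to C$, with fixed point set $F(S)$, is called: (i) nonexpansive if it is $1$-Lipschitzian; (ii) uniformly $\Theta$-Lipschitzian if all its powers are $\Theta$-Lipschitzian; (iii) a total asymptotically strict pseudo contraction \cite{Yang} if
\begin{equation}
\|S^mx-S^my\|^2\le\|x-y\|^2+k\|(I-S^m)x-(I-S^m)y\|^2+\lambda_m\xi(\|x-y\|)+\mu_m \label{class}
\end{equation}
for all $x,y\in C$ and $m\ge1$. Here $k\in[0,1)$, the sequences $\{\lambda_m\}$ and $\{\mu_m\}$ are nonnegative and tend to zero, and $\xi$ is continuous and strictly increasing with $\xi(0)=0$.

Let $Q$ be a nonempty closed convex subset of a Hilbert space $H_2$. For $1\le i\le N$, take bifunctions $f_i$ on $C\times C$ and $g_i$ on $Q\times Q$, bounded linear operators $A_i:H_1\to H_2$ and mappings $S_i:C\to C$. Write $EP(f)=\{z:f(z,y)\ge0\text{ for all }y\}$. The split equilibrium and fixed point problem asks for a point of
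\[
\F=\{z\in C: z\in F(S_i)\cap EP(f_i)\text{ and }A_iz\in EP(g_i)\text{ for }1\le i\le N\}.
\]
Given positive integers $m_n$, we study the following scheme, where $i\equiv n \pmod N$ and $T^f_r$ is the resolvent of Lemma 2.2:
\begin{equation}
\begin{array}{l}
x_1\in C_1=C,\\
u_n=T^{f_i}_{r_n}\bigl(x_n-\gamma A_i^*(I-T^{g_i}_{s_n})A_ix_n\bigr),\\
y_n=\alpha_nu_n+(1-\alpha_n)S_i^{m_n}u_n,\\
C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
x_{n+1}=P_{C_{n+1}}x_1.
\end{array}\label{alg}
\end{equation}
The tolerance is $\theta_n=(1-\alpha_n)(\lambda_{m_n}\xi(D_n)+\mu_{m_n})$, with $D_n=\sup_{q\in\F}\|x_n-q\|$. By \emph{data} we mean all ingredients except the exponents, subject to these conditions:

\smallskip
\noindent(C0): $f_i,g_i$ satisfy Condition 2.1, the $S_i$ are uniformly $\Theta$-Lipschitzian and satisfy \eqref{class}, and $\F$ is nonempty and bounded;\\
(C1): $k<a\le\alpha_n\le b<1$, $\gamma>0$ and $\gamma\|A_i\|^2<1$ for each $i$;\\
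(C2): $r_n,s_n>0$, $\liminf r_n>0$ and $\liminf s_n>0$;\\
(C3): $\sum\lambda_m<\infty$ and $\sum\mu_m<\infty$.

\smallskip
The data are \emph{pure} if $f_i=0$, $g_i=0$ and $Q=H_2$, so that $u_n=x_n$. A sequence of positive integers is \emph{admissible} if it is strictly increasing and no integer $d\ge2$ divides all but finitely many of its terms. The exponents in \eqref{alg} are admissible if $m_i,m_{i+N},m_{i+2N},\dots$ is admissible for every $i$.

\head{Remark 1.1.} With $m_n=n$, \eqref{alg} is the scheme of Ghaffar et al.\ \cite{GUKM}, read in the way their proof requires: the sets $C_n$ are nested and $D_n$ is finite. They replace $\xi(D_n)$ by an affine upper bound, which changes nothing below. For $N\ge2$ the choice $m_n=n$ is not admissible, and it can fail. Indeed, for pure data in which $S_N$ is the plane rotation through $2\pi/N$ and the other $S_i$ are the identity, the iterates never move. The choice $m_n=\lceil n/N\rceil$ is admissible.

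\medskip
In 1993, Bruck, Kuczumow and Reich \cite{BKR} considered general exponents in Mann's iteration, under the condition that the indices with $m_{n+1}=m_n+1$ occur with bounded gaps; see also Kozlowski \cite{Koz}. In 2008, Takahashi, Takeuchi and Kubota \cite{TTK} introduced the shrinking projection method, and Kim and Xu \cite{KX} treated asymptotically strict pseudo contractions with $m_n=n$. The error terms in \eqref{class} vanish as $m\to\infty$, so it is natural to ask how fast the exponents may safely grow.

The obstacle is that $S^{m_n}p\to p$ need not imply $Sp=p$. Ergodic theory studies this phenomenon under the name of rigidity \cite{BGM,BJLR,FK,FT}. In particular, an irrational rotation has rigidity sequences of arbitrarily slow superlinear growth \cite{BJLR}. Such sequences would stall \eqref{alg} if the tolerances only had to tend to zero. They do not settle the question under (C3), which forces a power of the residuals to be summable. In finite dimensions this leads to series of the kind studied by Erd\H{o}s and Taylor \cite{ET} and by Aaronson, Hosseini and Lema\'nczyk \cite{AHL}. In infinite dimensions we show that these series no longer decide convergence.

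Our aim is to prove that the following growth rates are exactly the thresholds at which all admissible exponents give $x_n\to P_\F x_1$ for all data of the indicated kind.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $2\le\dim H_1<\infty$ & $\dim H_1=\infty$\\ \hline
all data & $n^{5/4}(\log n)^{1/4}$ & $n$\\
pure data & $n^{3/2}(\log n)^{1/2}$ & $n$
\end{tabular}
\end{center}
For each entry $G(n)$, the condition $m_n=O(G(n))$ is sufficient (Theorem 3.1), whereas $m_n=O(\omega(n)G(n))$ is insufficient for every $\omega(n)\to\infty$ (Theorems 3.3 and 3.4). To our knowledge, no sharp growth condition on the exponents has been published for this method, even for one nonexpansive mapping.

\section{Preliminaries}

We first recall the facts on bifunctions that we need and then prove four lemmas. We write $e(t)=\exp(2\pi\mathrm it)$, $\fr(t)$ for the fractional part of $t$, and $|t|_\T$ for the distance from $t$ to $\mathbb Z$.

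\head{Condition 2.1} \cite{BO}. For all $x,y,z\in C$: $f(x,x)=0$; $f(x,y)+f(y,x)\le0$; $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$; and $f(x,\cdot)$ is convex and lower semicontinuous.

\head{Lemma 2.2} \cite{BO,CH}. Let $f$ satisfy Condition 2.1. For $r>0$ and $x\in H_1$ there is exactly one $z=T^f_rx\in C$ such that $f(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T^f_r$ is firmly nonexpansive, and
\[
F(T^f_r)=EP(f)=\{z\in C:f(y,z)\le0\text{ for all }y\in C\}.
\]

\head{Lemma 2.3.} Let $S:C\to C$ be uniformly Lipschitzian with relatively compact orbits. Suppose that $m_n\to\infty$ and $S^{m_n}p\to p\ne Sp$. Then there are $\beta\in\mathbb R\setminus\mathbb Z$ and a Lipschitz function $\phi:C\to\mathbb C$ with $\phi\circ S=e(\beta)\phi$ and $\phi(p)\ne0$.

\head{Proof.} We use the theorem of Fr\'echet and Fan \cite{Fan}: a bounded scalar sequence whose shifts form a relatively compact subset of $\ell^\infty$ is the sum of an almost periodic sequence and a null sequence.

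Put $v=Sp-p$. The map $x\mapsto(\langle S^jx,v\rangle)_{j\ge0}$ is Lipschitz from $C$ to $\ell^\infty$ and carries $S$ to the shift. The theorem therefore applies to each of these sequences, and the means
\[
\phi_\beta(x)=\lim_{J\to\infty}\frac1J\sum_{j<J}e(-j\beta)\langle S^jx,v\rangle
\]
exist. Each $\phi_\beta$ is Lipschitz and satisfies $\phi_\beta\circ S=e(\beta)\phi_\beta$. For $x=p$ the sequence has the distinct cluster values $\langle p,v\rangle$ and $\langle Sp,v\rangle$, so its almost periodic part is not constant. An almost periodic sequence is determined by these means. Hence $\phi_\beta(p)\ne0$ for some $\beta\notin\mathbb Z$. \hfill$\square$

\head{Lemma 2.4.} Let $\kappa\ge2$ and $G_\kappa(n)=n(n\log n)^{1/\kappa}$.\\
(i) If $\{m_n\}$ is admissible and $m_n=O(G_\kappa(n))$, then $\sum|m_n\beta|_\T^\kappa=\infty$ for every $\beta\notin\mathbb Z$.\\
(ii) If $\omega(n)\to\infty$, there are an irrational $\beta$, an admissible sequence $m_n=O(\omega(n)G_\kappa(n))$ and a nonincreasing sequence $\{\tau_n\}$ such that
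\[
0<\fr(m_n\beta)\le\tau_n\le\tfrac1{16},\qquad\sum\tau_n^\kappa<\infty.
\]

\head{Proof.} (i) For rational $\beta$ this follows from admissibility. Let $\beta$ be irrational, and take a reduced fraction with large denominator $q$ within $q^{-2}$ of $\beta$. As $m$ runs over $q$ consecutive integers, the points $m\beta$ modulo one lie within $1/q$ of the $q$ points of an equally spaced grid. So at most $2q\varepsilon+3$ of them satisfy $|m\beta|_\T\le\varepsilon$. Consequently
\begin{equation}
\#\{1\le m\le M:|m\beta|_\T\le\varepsilon\}\le10\varepsilon M\qquad(M\ge q,\ \varepsilon\ge1/q).\label{count}
\end{equation}
Choose $B$ with $m_{2K}\le BG_\kappa(K)$ for $K\ge2$. For $q\le K\le q^{3/2}$, put $M=BG_\kappa(K)$ and $\varepsilon=K/(20M)$. Then $M\ge q$, and $1/\varepsilon=20B(K\log K)^{1/\kappa}\le q$ when $q$ is large. By \eqref{count}, at least half of the indices $n\in(K,2K]$ satisfy $|m_n\beta|_\T>\varepsilon$. Thus
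\[
\sum_{K<n\le2K}|m_n\beta|_\T^\kappa\ge\frac{K\varepsilon^\kappa}{2}\ge\frac1{3(20B)^\kappa\log q}.
\]
At least $\frac12\log_2q$ of the numbers $K=q,2q,4q,\dots$ lie in this range. The tail of the series beyond $q$ is therefore bounded below by a positive constant independent of $q$, and the series diverges.

(ii) After decreasing $\omega$ and changing finitely many values, we may assume that $\omega(1)=1$, that $\omega$ is nondecreasing and that $\omega(n)/n$ is nonincreasing. Let $K$ range over $4,8,16,\dots$, and put
\[
\Delta_K=\omega(K)(K\log K)^{1/\kappa},\qquad
\Sigma(q)=\sum_{K:\,\Delta_K<q}K\min\{K/q,\,2/\Delta_K\}^\kappa .
\]
The terms with $K\le\sqrt q$ contribute at most $2q^{(1-\kappa)/2}$. There are at most $\kappa\log_2q$ other terms, each at most $2^{\kappa+1}/(\omega(\lceil\sqrt q\,\rceil)^\kappa\log q)$. Hence $\Sigma(q)\to0$.

Starting from $b_1/q_1=0/1$, choose integers with $b_{j+1}q_j-b_jq_{j+1}=1$ and with $q_{j+1}\ge2q_j$ so large that
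\begin{equation}
\Sigma(q_{j+1})\le2^{-j},\qquad\sum_{K:\,\Delta_K<q_j}K(K/q_{j+1})^\kappa\le2^{-j}.\label{qj}
\end{equation}
The limit $\beta=\lim b_j/q_j$ satisfies $0<q_j\beta-b_j<2/q_{j+1}$, so it is irrational.

Given $K$, take $j$ with $q_j\le\Delta_K<q_{j+1}$ and put $H=\lceil q_{j+1}/\Delta_K\rceil$. Then $H\le q_{j+1}$ and $H\le2q_{j+1}/\Delta_K$. Write each of $1,\dots,K$ as $h+lH$ with $1\le h\le H$ and $l\ge0$. The corresponding $K$ integers $hq_j+lq_{j+1}$ are distinct, because $q_j$ and $q_{j+1}$ are coprime. Each such integer $m$ satisfies
\[
m\le2K\Delta_K,\qquad \fr(m\beta)\le\eta_K:=2\min\{K/q_{j+1},\,2/\Delta_K\}+2K/q_{j+2}.
\]
By \eqref{qj}, $\sum_KK\eta_K^\kappa<\infty$. Put $\tau_n=\sup_{K\ge n}\eta_K$, so that $\sum\tau_n^\kappa\le\sum_KK\eta_K^\kappa$. Let $m_n$ be the $n$th smallest positive integer $m$ with $\fr(m\beta)\le\tau_n$. This sequence is strictly increasing, since $\tau_n$ is nonincreasing. Using the least $K\ge n$, we get $m_n\le2K\Delta_K=O(\omega(n)G_\kappa(n))$.

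Now insert all the $q_j$ into the sequence. This makes it admissible and preserves the growth bound. An inserted term in position $n$ has $\fr(q_j\beta)\le1/q_j\le1/n$. An old term moves from position $n$ to position at most $n+1+\log_2m_n$, which is at most $2n$ for large $n$. So $\tau_{\lceil n/2\rceil}+1/n$ is a suitable majorant for large $n$. Discarding finitely many terms completes the proof. \hfill$\square$

\medskip
Kirszbraun's theorem \cite{Val} says that a nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. The following refinement, and the device of adding a dimension, are known; see Kopeck\'a \cite{Kop}.

\head{Lemma 2.5.} Let $C$ be a closed ball with centre $o$, and let $\mathcal N$ be the complete metric space of nonexpansive self-mappings of $C$ fixing $o$, with the uniform distance. Let $S\in\mathcal N$ and $o\in X\subset C$. Suppose that $S'$ is nonexpansive on $X$, fixes $o$, and is within $\varepsilon>0$ of $S$ on $X$. Then $S'$ extends to a member of $\mathcal N$ within $h=(\varepsilon^2+2\varepsilon\operatorname{diam}C)^{1/2}$ of $S$.

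\head{Proof.} Set $\Phi(x,0)=Sx$ for $x\in C$ and $\Phi(x',h)=S'x'$ for $x'\in X$. Since $\|Sx-S'x'\|^2\le\|x-x'\|^2+h^2$, the mapping $\Phi$ is nonexpansive. Extend it by Kirszbraun's theorem and take $\Phi(\cdot,h)$. \hfill$\square$

\medskip
The last lemma gives a sequence of finite quadratic variation that tends to $1$ in norm but vanishes infinitely often at each point. The idea of a travelling logarithmic peak goes back to Menshov's example \cite{Men}.

\head{Lemma 2.6.} There are measurable functions $\varphi_j:[0,1]\to[0,1]$, intervals $E_j\subset[0,1]$ and numbers $0\le b_1<b_2<\dots\le1$ such that:\\
(i) $\varphi_j\to1$ in $L^2$, and $\|\varphi_l-\varphi_j\|_2^2\le b_l-b_j$ for $j<l$;\\
(ii) $\varphi_j=0$ on $E_j$;\\
(iii) the indices split into consecutive finite blocks, and the $E_j$ of each block cover $[0,1]$.

\head{Proof.} Let $\chi_J(t)=\min\{1,J^{-1}\log^+(1/|t|)\}$ and $c=\int_{\mathbb R}\log^2|1+1/t|\,dt<\infty$. Truncation does not increase differences, so
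\begin{equation}
\int_{\mathbb R}|\chi_J(t-h)-\chi_J(t-h')|^2dt\le c|h-h'|/J^2.\label{peak}
\end{equation}
For the $r$th block, choose $J$ with $3c/J^2=2^{-r}$, and let $h$ increase through a finite $\exp(-J)$-dense subset of $[0,1]$. To $h$ associate
\[
\varphi=1-\chi_J(\cdot-h),\quad E=\{t\in[0,1]:|t-h|\le\exp(-J)\},\quad b=1-2^{1-r}+2^{-r}\tfrac{h+1}3.
\]
Then (ii) and (iii) hold, and \eqref{peak} gives the inequality in (i) within a block. Taking $h'=-1$ or $h'=2$ in \eqref{peak} shows that $\|1-\varphi\|_2^2$ is at most the distance from $b$ to either end of $[1-2^{1-r},1-2^{-r}]$. Hence $\varphi_j\to1$. For $j<l$ in different blocks, the nonnegativity of $1-\varphi_j$ and $1-\varphi_l$ gives
\[
\|\varphi_l-\varphi_j\|_2^2\le\|1-\varphi_j\|_2^2+\|1-\varphi_l\|_2^2\le b_l-b_j.
\]
This proves (i). \hfill$\square$

\section{Main results}

We begin with the sufficient conditions.

\head{Theorem 3.1.} Let the data satisfy (C0)--(C3) and let the exponents be admissible. Then \eqref{alg} converges strongly to $P_\F x_1$ in each of the following cases:\\
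(i) $m_n=O(n)$;\\
(ii) all orbits of each $S_i$ are relatively compact, and $m_n=O(n^{5/4}(\log n)^{1/4})$;\\
(iii) all orbits of each $S_i$ are relatively compact, the data are pure, and $m_n=O(n^{3/2}(\log n)^{1/2})$.\\
The compactness assumption holds whenever $\dim H_1<\infty$.

\head{Proof.} A uniformly Lipschitzian mapping with a fixed point has bounded orbits, which gives the last assertion.

\step{Step 1: summability of the residuals.} Put
\[
v_n=(I-T^{g_i}_{s_n})A_ix_n,\qquad w_n=x_n-\gamma A_i^*v_n,\qquad\delta_n=\|u_n-S_i^{m_n}u_n\|.
\]
Let $q\in\F$. Firm nonexpansiveness gives $\langle v_n,A_i(x_n-q)\rangle\ge\|v_n\|^2$ and $\|u_n-q\|^2\le\|w_n-q\|^2-\|u_n-w_n\|^2$. With (C1), we obtain
\[
\|u_n-q\|^2\le\|x_n-q\|^2-\gamma\|v_n\|^2-\|u_n-w_n\|^2.
\]
In particular $\|u_n-q\|\le D_n$. Expanding $\|y_n-q\|^2$ and using \eqref{class} now yields
\begin{equation}
\gamma\|v_n\|^2+\|u_n-w_n\|^2+(1-b)(a-k)\delta_n^2\le\|x_n-q\|^2-\|y_n-q\|^2+\theta_n.\label{basic}
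\end{equation}
Thus every $C_n$ is a closed convex set containing $\F$, and the scheme is well defined. For $l>n$, the projection inequality gives
\[
\|x_l-x_n\|^2\le\|x_l-x_1\|^2-\|x_n-x_1\|^2,\qquad\|x_l-x_1\|\le\|q-x_1\|.
\]
Hence $\sum\|x_{n+1}-x_n\|^2<\infty$, and $x_n$ converges to the projection $p$ of $x_1$ onto $\bigcap C_n$.

Each exponent is used at most $N$ times and $D_n$ is bounded, so $\sum\theta_n<\infty$. Since $x_{n+1}\in C_{n+1}$, we have $\|y_n-x_n\|\le2\|x_{n+1}-x_n\|+\sqrt{\theta_n}$, which is square summable. The right side of \eqref{basic} is $O(\|x_n-y_n\|+\theta_n)$. For pure data we also have $(1-b)\delta_n\le\|x_n-y_n\|$. Therefore
\begin{equation}
\sum\delta_n^4<\infty\quad\text{always},\qquad\sum\delta_n^2<\infty\quad\text{for pure data}.\label{sum}
\end{equation}
Moreover $v_n\to0$, $w_n\to p$ and $u_n\to p$.

Fix $i$, and from now on let $n\equiv i\pmod N$. For $y\in C$, monotonicity and (C2) give
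\[
f_i(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-w_n\rangle\to0.
\]
So $f_i(y,p)\le0$, and $p\in EP(f_i)$ by Lemma 2.2. The same argument, applied to $T^{g_i}_{s_n}A_ix_n=A_ix_n-v_n\to A_ip$, gives $A_ip\in EP(g_i)$. The uniform Lipschitz condition gives $S_i^{m_n}p\to p$. It remains to prove $S_ip=p$, since then $p$ is the unique point of $\F$ nearest to $x_1$.

\step{Step 2: case (i).} Some value $d\ge1$ of $m_{n+N}-m_n$ occurs infinitely often. Along these indices,
\[
S_i^dp=\lim S_i^dS_i^{m_n}p=\lim S_i^{m_{n+N}}p=p.
\]
The orbit of $p$ is therefore finite, and $S_i^{m_n}p=p$ for large $n$. The least period of $p$ divides all these $m_n$, so it equals one.

\step{Step 3: cases (ii) and (iii).} If $S_ip\ne p$, take $\phi$ and $\beta$ from Lemma 2.3. Then
\[
4|m_n\beta|_\T\,|\phi(u_n)|\le|\phi(S_i^{m_n}u_n)-\phi(u_n)|\le\operatorname{Lip}(\phi)\,\delta_n,
\]
and $\phi(u_n)\to\phi(p)\ne0$. By \eqref{sum}, $\sum_{n\equiv i}|m_n\beta|_\T^\kappa<\infty$, with $\kappa=4$ in case (ii) and $\kappa=2$ in case (iii). This contradicts Lemma 2.4(i). \hfill$\square$

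\head{Corollary 3.2.} Let $N=1$ and let $\{m_n\}$ be strictly increasing. Then \eqref{alg} converges to $P_\F x_1$ for all pure finite-dimensional data if and only if
\begin{equation}
\sum|m_n\beta|_\T^2=\infty\quad\text{for every }\beta\in\mathbb R\setminus\mathbb Z.\label{crit}
\end{equation}

\head{Proof.} Steps 1 and 3 above prove sufficiency. Suppose that the series converges for some $\beta\notin\mathbb Z$. Take $C=H_1=\mathbb C$, $Sz=e(\beta)z$, $x_1=1$, $\alpha_n=1/2$ and $k=\lambda_m=0$. Put $\mu_{m_n}=|e(m_n\beta)-1|^2$, and $\mu_m=0$ for all other $m$. Then (C3) holds. If $x_n=1$, then $\|y_n-1\|^2\le\theta_n$. By induction $x_n=1$ for all $n$, whereas $\F=\{0\}$. \hfill$\square$

\medskip
We next show that both finite-dimensional bounds are sharp. In the second example the resolvent almost cancels the rotation, so the cut sees only a second order remainder.

\head{Theorem 3.3.} Let $\omega(n)\to\infty$. In each of the following cases there are admissible exponents and data satisfying (C0)--(C3), with $N=1$, $C=H_1=\mathbb R^2$, $\alpha_n=1/2$ and $S$ a rotation, for which \eqref{alg} converges to a point outside $F(S)$:\\
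(i) the data are pure and $m_n=O(\omega(n)n^{3/2}(\log n)^{1/2})$;\\
(ii) $r_n\ge1$ and $m_n=O(\omega(n)n^{5/4}(\log n)^{1/4})$.

\head{Proof.} For (i), combine Lemma 2.4(ii) for $\kappa=2$ with the example in Corollary 3.2.

For (ii), take $\beta,m_n,\tau_n$ from Lemma 2.4(ii) with $\kappa=4$. Let $Sz=e(\beta)z$ on $\mathbb C$ and $t_n=\tan(\pi\fr(m_n\beta))$. Then
\[
0<t_n\le4\tau_n\le\tfrac14,\qquad\tfrac12(1+e(m_n\beta))=(1-\mathrm it_n)^{-1}.
\]
If $\sum t_n<\infty$, the example in Corollary 3.2 applies. We therefore assume that $\sum t_n=\infty$. Define
\[
a_1=8\tau_1,\quad c_n=\frac{a_n}{1+t_n},\quad b_n=(1-t_n)c_n-t_n,\quad a_{n+1}=\max\Bigl\{\frac{a_n+c_n}2,\,8\tau_{n+1}\Bigr\}.
\]
The sequence $\{a_n\}$ is nonincreasing and $a_n\ge2t_n$, so $0<b_n<c_n<a_n$. Also $a_n\to0$. Otherwise $a_{n+1}=a_n(1-t_n/(2+2t_n))$ for all large $n$, which is incompatible with a positive limit.

Put
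\[
\psi(s)=\inf_n\{a_n-b_n+(s-b_n)^+\},\qquad f(z,w)=\psi(\im z)\im(w-z).
\]
The function $\psi$ is nondecreasing and $1$-Lipschitzian. Since $a_n,b_n\to0$, it vanishes at $0$ and is positive on $(0,\infty)$. Thus $f$ satisfies Condition 2.1 and $0\in EP(f)$. Take $g=0$ and $Q=H_2$, so that $\F=\{0\}$, and set
\[
r_n=\frac{a_n-b_n}{\psi(b_n)}\ge1,\qquad\theta_n=4(a_n-c_n)\Bigl(a_{n+1}-\frac{a_n+c_n}2\Bigr)\ge0.
\]
If $\theta_n>0$, then $a_n\le16\tau_n$, and hence
\[
\theta_n\le2(a_n-c_n)^2\le2t_n^2a_n^2\le2^{13}\tau_n^4.
\]
So these are the tolerances of \eqref{alg} for $k=\lambda_m=0$ and the summable sequence given by $\mu_{m_n}=2\theta_n$ and $\mu_m=0$ otherwise.

Let $L(s)=1+s(1+\mathrm i)$ and $x_1=L(a_1)$. We show by induction that $x_n=L(a_n)$. If this holds for $n$, the choice of $r_n$ gives
\[
u_n=1+a_n+\mathrm ib_n=(1-\mathrm it_n)L(c_n),
\]
so $y_n=L(c_n)$. If $L(s)$ is the orthogonal projection of $z$ onto the line $L(\mathbb R)$, then
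\[
\|y_n-z\|^2-\|x_n-z\|^2=4(a_n-c_n)\Bigl(s-\frac{a_n+c_n}2\Bigr).
\]
The $n$th cut is therefore the half-plane $s\le a_{n+1}$. It is contained in the earlier ones, and $x_{n+1}=L(a_{n+1})$. Consequently $x_n\to1\notin F(S)$. \hfill$\square$

\medskip
Without compactness no superlinear growth bound is sufficient, even when there is neither an equilibrium step nor a tolerance.

\head{Theorem 3.4.} Let $1\le\omega(n)\to\infty$. There are a closed ball $C$ in a separable Hilbert space, a nonexpansive mapping $S:C\to C$, a point $x_1\in C$ and an admissible sequence with
\[
m_{n+1}-m_n\le\omega(n),\qquad m_n\le n\,\omega(n),
\]
such that the sequence generated from $C_1=C$ by
\begin{equation}
\begin{array}{l}
y_n=\frac12(x_n+S^{m_n}x_n),\\
C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1
\end{array}\label{exact}
\end{equation}
converges strongly to a point outside $F(S)$.

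\head{Proof.} We may assume that $\omega$ is nondecreasing. We shall have $m_1=1$, so it suffices to bound the gaps.

The plan is to lead the iterates past the functions $\varphi_j$ of Lemma 2.6. Near $\varphi_j$, the mapping rotates with a finite period $d_j$, and the exponents are multiples of $d_j$. Since $\varphi_j$ vanishes on $E_j$, we can change the rotation on $E_j$ near all later targets, while the iterates wait near $\varphi_j$ for as long as we wish. Repeating this removes every prime from the period.

\step{Step 1: the targets.} Regard $L^2([0,1];\mathbb C)\oplus\mathbb R$ as a real Hilbert space. Let $x_1=(2,0)$ and $o=(0,20)$, and let $C$ be the ball of radius $21$ about $o$. With the notation of Lemma 2.6, put $p_j=(\varphi_j,t_j)$, where $t_j>0$ is determined by
\[
\|x_1-p_j\|^2=100+4b_j.
\]
Then $9<t_j<11$, and $|t_l^2-t_j^2|\le8\sqrt{b_l-b_j}$ for $l>j$. Hence $\|p_l-p_j\|^2\le2(b_l-b_j)$. It follows that $p_j\to p_\infty=(1,t_\infty)$ and
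\[
\langle x_1-p_j,p_l-p_j\rangle=\tfrac12\|p_l-p_j\|^2-2(b_l-b_j)\le-(b_l-b_j).
\]
A \emph{multiplier} is an isometry $W(\varphi,t)=(e(\beta)\varphi,t)$, where $\beta$ is a real measurable function. Let $Z_j$ consist of $o$ and all $Wp_l$ with $l\ge j$ and $W$ a multiplier. For $0<\rho\le1$, let $Z_j(\rho)$ be the open $\rho$-neighbourhood of $Z_j$. It lies in $C$, it is invariant under multipliers, and its points have norm at most $21$.

The functions $2-\varphi_j$ and $\varphi_l$ are nonnegative, so $\langle x_1-p_j,Wp_l\rangle\le\langle x_1-p_j,p_l\rangle$. Also $\langle x_1-p_j,o-p_j\rangle\le-t_j(20-t_j)<-1$. Thus
\begin{equation}
\sup_{w\in Z_j}\langle x_1-p_j,w-p_j\rangle\le0,\qquad\sup_{w\in Z_{j+1}}\langle x_1-p_j,w-p_j\rangle<0.\label{sep}
\end{equation}

\step{Step 2: stability of finitely many steps.} Let $S$ belong to the space $\mathcal N$ of Lemma 2.5, and put $\Pi_n=\{z:\|y_n-z\|\le\|x_n-z\|\}$. Nonexpansiveness gives
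\begin{equation}
\|y_n-w\|^2\le\|x_n-w\|^2-\|x_n-y_n\|^2\qquad(w\in F(S^{m_n})).\label{interior}
\end{equation}
So $F(S^{m_n})$, and in particular $o$, lies in the interior of $\Pi_n$. The projection of $x_1$ onto $\Pi_1\cap\dots\cap\Pi_n$ is no farther from $o$ than $x_1$ is. It therefore belongs to $C$ and equals $x_{n+1}$.

Fix the exponents and suppose that $x_l\ne y_l$ for $l\le n$. We claim that $x_1,\dots,x_{n+1}$ and $y_1,\dots,y_n$, as functions on $\mathcal N$, are continuous at $S$. By induction, only $x_{n+1}$ needs attention. Take mappings tending to $S$. For $0<t\le1$, the point $(1-t)x_{n+1}+to$ satisfies all $n$ inequalities strictly, so it eventually satisfies the perturbed ones. The distances from $x_1$ to the perturbed projections thus have upper limit at most $\|x_{n+1}-x_1\|$. Their weak cluster points satisfy the original inequalities. Hence they converge weakly, and then strongly, to $x_{n+1}$.

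We say that the first $n$ steps \emph{spare} $Z_j$ if, for some $\rho>0$, we have $x_l\ne y_l$ and $Z_j(\rho)\subset\Pi_l$ for all $l\le n$. Since $Z_j$ is bounded, this property persists, with $\rho/2$ in place of $\rho$, for all mappings close enough to $S$.

\step{Step 3: the inductive statement.} We shall choose increasing primes $q_j>2^j$ and define rational step functions by $\beta_1=0$ and
\[
\beta_{j+1}=\frac{\lfloor q_j\beta_j\rfloor+1}{q_j}\ \text{ on }E_j,\qquad\beta_{j+1}=\beta_j\ \text{ elsewhere}.
\]
Let $U_j$ be the multiplier given by $\beta_j$, and let $d_j$ be the least common denominator of the values of $\beta_j$. Then $U_j^{d_j}=I$ and $\|U_{j+1}-U_j\|\le2\pi/q_j$.

At stage $j$ we have $\beta_j$, a mapping $S_j\in\mathcal N$ and exponents $m_1,\dots,m_{n_j}$ such that:

\smallskip
\noindent$(\ast_j)$ $S_j=U_j$ on some $Z_j(\rho)$, and the first $n_j$ steps for $S_j$ spare $Z_j$.

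\smallskip
\noindent We start with $S_1=I$ and $n_1=0$, and put $m_0=0$. In Steps 4 and 5 we obtain $(\ast_{j+1})$ with $S_{j+1}$ arbitrarily close to $S_j$. The new exponents will be the successive multiples of $d_j$ exceeding $m_{n_j}$, at least two of them. Moreover, for $S_{j+1}$ we shall have
\begin{equation}
\|x_{n_{j+1}+1}-p_j\|<1/j,\qquad\omega(n_{j+1})\ge d_{j+1}.\label{goal}
\end{equation}

\step{Step 4: approaching the next target.} Fix $\rho\le1/j$ valid for both parts of $(\ast_j)$. Write $U=U_j$, $d=d_j$ and $\nu=x_1-p_j$, and put
\[
p(s)=p_j+s\nu,\qquad\ell(x)=\|\nu\|^{-2}\max_{0\le l<d}\langle\nu,U^lx-p_j\rangle .
\]
The function $\ell$ is convex, $U$-invariant and $\|\nu\|^{-1}$-Lipschitzian. By \eqref{sep}, $\ell\le0$ on $Z_j$ and $\sup_{Z_{j+1}}\ell<0$. At $p(s)$ with $s\ge0$, the maximum is attained at $l=0$ and equals $s$. If $s>0$, the function parts of $\nu$ and $p(s)$ are strictly positive, so every $U^l\ne I$ gives a smaller value. Hence $\ell$ is affine near $p(s)$, with gradient $\nu/\|\nu\|^2$.

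Put $s_0=\rho/(4\|\nu\|)$, $p^*=p(s_0)$ and $\Lambda=\{p(s):0\le s\le s_0\}$. Let $V'$ be an open ball about $p^*$, of radius at most $\rho/8$, on which $\ell$ is affine. Let $V$ be the concentric open ball of half that radius. Then
\begin{equation}
\|z-p_j\|<\rho/2,\quad 0\le\ell(z)<1,\quad\|z-p_j\|\le3\|\nu\|\ell(z)\qquad(z\in V'\cup\Lambda).\label{cone}
\end{equation}

For $\varepsilon>0$ and $\eta\ge0$, put
\[
\sigma_\eta(s)=\varepsilon\min\{1,(s-s_0)^+\}+\eta\min\{1,s^+\}.
\]
Let $R_\eta$ be the proximal mapping of the convex function $x\mapsto\|\nu\|^2\int_0^{\ell(x)}\sigma_\eta(s)\,ds$. It is nonexpansive, commutes with $U$, and fixes exactly the points at which $\sigma_\eta(\ell(x))=0$. Adding a convex $c$-Lipschitzian function changes a proximal mapping by at most $c$. Thus $R_0$ is within $\varepsilon\|\nu\|$ of $I$, and $R_\eta$ is within $\eta\|\nu\|$ of $R_0$. The optimality condition gives
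\begin{gather}
x-R_\eta x=\sigma_\eta(\ell(R_\eta x))\,\nu\quad\text{if }R_\eta x\in V',\label{flat}\\
R_\eta p(s)=p(s'),\quad\text{where }s'+\sigma_\eta(s')=s,\quad\text{if }s\ge0.\label{line}
\end{gather}

By Lemma 2.5, for small $\varepsilon$ there is $S'\in\mathcal N$, as close to $S_j$ as we wish, with $S'=UR_0$ on $Z_j(\rho)$. We fix $\varepsilon$ and $S'$ so that the first $n_j$ steps still spare $Z_j$, with radius $\rho/2$.

The mapping $R_0$ fixes $p^*$ and so maps $V$ into itself. Hence $(S')^m=R_0^m$ on $V$ whenever $d$ divides $m$. By \eqref{flat}, the fixed points of $(S')^m$ in $V$ are exactly those with $\ell\le s_0$. The set $F((S')^m)$ is convex, so it lies in the half-space $\langle\nu,z-p^*\rangle\le0$. Therefore $p^*$ is its nearest point to $x_1$.

Continue \eqref{exact} for $S'$ with the successive multiples of $d$. The point $p^*$ is interior to the old half-spaces by \eqref{cone}, and to the new ones by \eqref{interior}. Hence $\|x_n-x_1\|<\|p^*-x_1\|$, which forces $x_n\ne y_n$ at every new step. The set $Z_j(\rho/4)$ is fixed pointwise by $R_0$, and thus by $(S')^d$. So all these steps spare $Z_j$. By the argument in Steps 1 and 2 of Theorem 3.1, $x_n$ converges to a fixed point of $(S')^d$. This limit is no farther from $x_1$ than $p^*$, so it equals $p^*$.

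Choose $n'>n_j$ such that $x_n\in V$ for $n\ge n'$. For a sufficiently large $n''>n'$, the following statements hold with $S=S'$:

\smallskip
\noindent(a) the first $n''$ steps spare $Z_j$;\\
(b) $U^{-l}S^lx_n\in V$ for $n'\le n\le n''$ and $0\le l\le m_n$;\\
(c) $x_{n''+1}$ lies in $V$ and in the interior of $\Pi_n$ for every $n<n'$.

\smallskip
\noindent By Step 2, they hold for every $S\in\mathcal N$ close enough to $S'$.

\step{Step 5: changing the period and waiting.} Choose $0<\rho'\le\rho/4$ with $\ell<0$ on $Z_{j+1}(2\rho')$. Take $\eta>0$ so small that $R=R_\eta$ maps $V$ into $V'$, and put $O=\bigcup_lU^l(V\cup\Lambda)$. On two disjoint subsets of $Z_j(\rho)$, define
\begin{equation}
S_{j+1}=UR\ \text{ on }O,\qquad S_{j+1}=U_{j+1}\ \text{ on }Z_{j+1}(\rho').\label{glue}
\end{equation}
We check that this mapping is nonexpansive when $q_j$ is large. Only pairs $x\in O$, $w\in Z_{j+1}(\rho')$ need attention.

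Let $P(\varphi,t)=(1_{E_j}\varphi,0)$. By Lemma 2.6(ii), $Pp_j=0$. For $x\in V\cup\Lambda$, relations \eqref{cone}--\eqref{line} therefore give
\begin{equation}
\|PRx\|\le3\|\nu\|\ell(Rx)\le3\eta^{-1}\|x-Rx\|.\label{hide}
\end{equation}
By $U$-invariance, \eqref{hide} holds on all of $O$. Next, $R$ fixes every $w'$ with $\|w'-w\|\le\rho'$, so $\|Rx-w'\|\le\|x-w'\|$. Choosing $w'-w$ in the direction of $x-Rx$ gives
\[
\|Rx-w\|^2\le\|x-w\|^2-2\rho'\|x-Rx\|.
\]
The vector $w-U^{-1}U_{j+1}w$ lies in the range of $P$ and has norm at most $42\pi/q_j$. Using \eqref{hide}, we obtain
\begin{align*}
\|URx-U_{j+1}w\|^2&=\|Rx-w\|^2+2\langle Rx,w-U^{-1}U_{j+1}w\rangle\\
&\le\|x-w\|^2-\Bigl(2\rho'-\frac{252\pi}{\eta q_j}\Bigr)\|x-Rx\|.
\end{align*}
So \eqref{glue} is nonexpansive for large $q_j$. It fixes $o$ and differs from $S'$ by at most $\eta\|\nu\|+42\pi/q_j$. We choose first $\eta$ small and then $q_j$ large. Lemma 2.5 extends \eqref{glue} to a mapping $S_{j+1}\in\mathcal N$ that is as close to $S'$ as we wish and satisfies (a)--(c). The integer $d_{j+1}$ is now fixed.

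Consider \eqref{exact} for $S_{j+1}$. By (b) and \eqref{flat}, the half-spaces $\Pi_n$ with $n'\le n\le n''$ all have outer normal $\nu$. By (c), the earlier constraints are inactive at $x_{n''+1}$. Hence $x_{n''+1}$ lies exactly on the line $x_1+\mathbb R\nu$. Since it also lies in $V$, it equals $p(s)$ for some $0<s<1$, and the segment $[p_j,x_{n''+1}]$ is contained in $V\cup\Lambda$.

Continue with the multiples of the old period $d$. Suppose that $x_n=p(s)$ lies on this segment, with $s>0$. By \eqref{line} and \eqref{glue},
\[
S_{j+1}^{m_n}x_n=R^{m_n}x_n=p(s')\quad\text{for some }0<s'<s.
\]
Thus $x_n\ne y_n$, and $\Pi_n=\{z:\langle\nu,z-p(s'')\rangle\le0\}$ with $s''=(3s+s')/4$. This half-space contains $p_j$ and $Z_{j+1}(\rho')$. The projection of $x_1$ onto it is $p(s'')$, which lies between $p_j$ and $x_n$ and hence in all earlier half-spaces. So $x_{n+1}=p(s'')$.

The iterates therefore stay on the segment indefinitely, and all steps spare $Z_{j+1}$. We stop at any $n_{j+1}>n''$ with $\omega(n_{j+1})\ge d_{j+1}$. Then $(\ast_{j+1})$ holds, and \eqref{goal} follows from \eqref{cone}.

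\step{Step 6: the limit.} By Step 2, the first inequality in \eqref{goal} holds throughout a closed ball in $\mathcal N$ centred at $S_{j+1}$. Each mapping can be chosen arbitrarily close to its predecessor, so we may take these balls nested, with radii tending to zero. Let $S=\lim S_j$ be their common point. The sequence \eqref{exact} for $S$ converges, and its limit is $p_\infty$ by \eqref{goal}.

The functions $\beta_j$ increase uniformly to a function $\beta_\infty$. We have $0<\beta_\infty<1$ everywhere, because the $E_j$ cover $[0,1]$ and $\sum1/q_j<1$. Since $p_\infty$ lies in the closure of every $Z_j$,
\[
Sp_\infty=\lim U_jp_\infty=(e(\beta_\infty),t_\infty)\ne p_\infty.
\]

The gaps introduced at stage $j$ are at most $d_j$. As $d_1=1$, \eqref{goal} gives $m_1=1$ and $m_{n+1}-m_n\le\omega(n)$. Finally, every block of Lemma 2.6 replaces all values of $\beta_j$ by fractions with new prime denominators. So each prime divides only finitely many $d_j$. A prime dividing all large $m_n$ would divide all large $d_j$, because each stage uses two successive multiples of $d_j$. Hence $\{m_n\}$ is admissible. \hfill$\square$

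\head{Corollary 3.5.} Let $N=1$. There is an admissible sequence $m_n=O(n\log n)$ for which \eqref{alg} converges to $P_\F x_1$ for all finite-dimensional data, while \eqref{exact} fails for a nonexpansive self-mapping of a ball in $\ell^2$. In particular, \eqref{crit} is not sufficient in infinite dimensions.

\head{Proof.} Apply Theorem 3.4 with $\omega(n)=1+\log n$, and then Theorem 3.1(ii) and Lemma 2.4(i). \hfill$\square$

\head{Remark 3.6.} The examples extend to any $N$ by adding identity mappings and zero bifunctions, whose steps remove no points. They extend to larger spaces by placing $C$ in a closed subspace. Theorem 3.3 uses the nonzero tolerances allowed by (C3), and its part (ii) also uses the variable parameters $r_n$ allowed by (C2). We do not claim that the finite-dimensional bounds remain sharp when $\theta_n=0$, or that the bound in Theorem 3.1(ii) remains sharp when $r_n$ and $s_n$ are constant.

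\end{document}
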